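# A SHORT PROOF OF THE SUBDIFFERENTIAL CHARACTERIZATION OF PSEUDOCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a lower semicontinuous function on a Banach space that is reliable for an abstract subdifferential $\partial$. Hassouni and Jaddar characterized the pseudoconvexity of $f$ by two properties: $f$ is quasiconvex, and its critical points are global minima. We give a proof with no mean value theorem, in which Ekeland's principle is applied once. The direct implication is proved when the domain of $f$ is convex, a necessary condition missing from the original statement. The converse is proved under the original assumptions: $f$ is radially continuous and $\partial f\subset\partial^\dagger f$.

**Résumé.** Nous démontrons sans théorème de la valeur moyenne la caractérisation des fonctions pseudoconvexes semi-continues inférieurement due à Hassouni et Jaddar, dans un espace $\partial$-fiable. L'implication directe exige un domaine convexe. La réciproque suppose $f$ radialement continue et $\partial f\subset\partial^\dagger f$.

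## 1. Introduction

Differentiable pseudoconvex functions, studied by Mangasarian [10], are exactly the differentiable quasiconvex functions whose critical points are global minima [2]. Nonsmooth versions are due to Aussel [1] and to Daniilidis and Hadjisavvas [3]. The version for an abstract subdifferential is the main result of Hassouni and Jaddar [5, Theorem 3.1]. The difficulty is to show that pseudoconvexity implies quasiconvexity, and in [5] this rests on the approximate mean value theorem [12, 14].

We replace that theorem by one explicit penalization on a ball. The closest method we know is that of Ivanov and Zlateva [7, 8], who avoid the mean value theorem in their work on monotone subdifferentials by adding a convex function centered at the point under study. That idea is theirs. Here truncation and a function with two slopes take the place of their barrier construction.

One correction is needed: as printed in [5], the direct implication is false for functions with a nonconvex domain. We prove it for all the other functions it covers, that is, in every case where it is true.

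Section 2 fixes the definitions and Section 3 contains the proof. In Section 4 we obtain the criterion of [5] for maxima under fewer assumptions. Section 5 gives two examples showing that certain hypotheses cannot be dropped.

## 2. Preliminary notions and results

Throughout, $X$ is a real Banach space with dual $X^*$, and $B_r(x)$ is the open ball of radius $r$ about $x$. Functions take their values in $\mathbb R\cup\{+\infty\}$ and have a nonempty domain $\operatorname{dom}f=\{f<+\infty\}$. We write l.s.c. for lower semicontinuous, and we set
$$S_f(\lambda)=\{x: f(x)\le\lambda\},\qquad N(C,x)=\{x^*:\langle x^*,y-x\rangle\le0\ \text{ for all } y\in C\}.$$
A function $f$ is *quasiconvex* if $f(z)\le\max\{f(x),f(y)\}$ whenever $z\in[x,y]$. It is *radially continuous* if its restriction to each segment of $X$ is continuous, as a map into $\mathbb R\cup\{+\infty\}$.

The axioms are those of [5].

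**Definition 2.1.** A *subdifferential* $\partial$ assigns a set $\partial f(x)\subset X^*$ to each l.s.c. function $f$ and each $x\in X$, subject to four rules.

- **(P1)** For convex $f$, it is the subdifferential of convex analysis.
- **(P2)** $0\in\partial f(x)$ at every local minimum $x\in\operatorname{dom}f$.
- **(P3)** Functions that agree near $x$, up to an additive constant, have the same subdifferential at $x$.
- **(P4)** $\partial f(x)$ is empty outside $\operatorname{dom}f$.

**Definition 2.2** [11]. The space $X$ is *$\partial$-reliable* if the following holds whenever $h$ is l.s.c., $\psi$ is convex and Lipschitz, and $w\in\operatorname{dom}h$ minimizes $h+\psi$ on $X$. For each $\varepsilon>0$ there are $u,p\in B_\varepsilon(w)$, $u^*\in\partial h(u)$ and $p^*\in\partial\psi(p)$ with
$$\|u^*+p^*\|<\varepsilon\quad\text{and}\quad|h(u)-h(w)|<\varepsilon.$$

We shall not need the last inequality.

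Penot's dag subdifferential $\partial^\dagger f(x)$ [11] consists of the $x^*$ such that, for every $y\in X$,
$$\langle x^*,y-x\rangle\le f^\dagger(x,y-x):=\limsup_{t\downarrow0,\ u\to x}\frac{f(u+t(y-u))-f(u)}{t},$$
where $u$ ranges over $\operatorname{dom}f$.

Apart from these definitions, our proofs use only Ekeland's variational principle.

**Theorem 2.1** [4]. *Let $F$ be l.s.c. and bounded below on $X$, let $v\in\operatorname{dom}F$ and let $k>0$. Then there is a point $w$ with $F(w)\le F(v)$ that minimizes $F+k\|\cdot-w\|$ on $X$.*

## 3. Characterization of pseudoconvex functions

An l.s.c. function $f$ is *pseudoconvex* if, for all $x,y\in X$ and $x^*\in\partial f(x)$,
$$\langle x^*,y-x\rangle\ge0\ \Longrightarrow\ f(x)\le f(y).\tag{1}$$
Taking $x^*=0$ shows that its critical points are global minima. Quasiconvexity will come from the next lemma.

**Lemma 3.1.** *Let $X$ be $\partial$-reliable, let $f$ be l.s.c. and let $-\infty<\lambda<f(z)<+\infty$. Then there are $u\in X$ and $u^*\in\partial f(u)$ with*
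$$f(u)>\lambda\quad\text{and}\quad\langle u^*,z-u\rangle\ge0.$$

*Proof.* If $z$ is a local minimum, take $u=z$ and $u^*=0$, by (P2). Otherwise choose $r>0$ such that $f>\lambda$ on $B_{2r}(z)$, and then $v\in B_r(z)$ with $f(v)<f(z)$. Define $k,K>0$ by $2kr=f(z)-f(v)$ and $Kr=f(z)-\lambda$, and put
$$h=\max\{f,\lambda\},\qquad g(x)=\max\bigl\{\,2k\|x-z\|,\ K(\|x-z\|-r)\,\bigr\}.$$
The function $F=h+g$ is l.s.c. and bounded below by $\lambda$. By the choice of $k$ and $K$,
$$F(v)<f(z),\qquad F(z)=f(z),\qquad F\ge f(z)\ \text{ outside }B_{2r}(z).$$
Hence the point $w$ given by Theorem 2.1 satisfies $0<\|w-z\|<2r$. It minimizes $h+\psi$, where $\psi=g+k\|\cdot-w\|$ is convex and Lipschitz, and
$$\psi(w)-\psi(z)=g(w)-k\|z-w\|\ge k\|z-w\|>0.$$

For $\varepsilon>0$, take $u,p,u^*,p^*$ as in Definition 2.2. By (P1),
$$\langle u^*,z-u\rangle\ \ge\ -\langle p^*,z-u\rangle-\varepsilon\|z-u\|\ \ge\ \psi(p)-\psi(p+z-u)-\varepsilon\|z-u\|.$$
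As $\varepsilon\to0$, both $u$ and $p$ tend to $w$, so the right side tends to $\psi(w)-\psi(z)>0$. For small $\varepsilon$ we therefore have $\langle u^*,z-u\rangle>0$ and $u\in B_{2r}(z)$. On this ball $h=f>\lambda$, so $f(u)>\lambda$, and $u^*\in\partial f(u)$ by (P3). $\square$

The main theorem now follows.

**Theorem 3.1.** *For an l.s.c. function $f$ on a $\partial$-reliable space $X$, we compare two properties:*

**i)** *$f$ is pseudoconvex;*

**ii)** *$f$ is quasiconvex, and every $x$ with $0\in\partial f(x)$ is a global minimum of $f$.*

*If $\operatorname{dom}f$ is convex, or if $f$ is radially continuous, then* **i)** *implies* **ii)**. *If $f$ is radially continuous and $\partial f\subset\partial^\dagger f$, then* **ii)** *implies* **i)**.

*Proof.* **i) ⇒ ii).** Only quasiconvexity remains to be proved. Let $x,y\in\operatorname{dom}f$ and $\lambda=\max\{f(x),f(y)\}$. Suppose that $\lambda<f(z)<+\infty$ for some $z\in[x,y]$, and take $u,u^*$ from Lemma 3.1. The affine function $\langle u^*,\cdot-u\rangle$ is nonnegative at $z$, hence at $x$ or at $y$. Then (1) gives $f(u)\le\lambda$, a contradiction.

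So $f$ takes no value in $(\lambda,+\infty)$ on $[x,y]$. The value $+\infty$ is excluded as well, by convexity of the domain or, if $f$ is radially continuous, by the intermediate value theorem.

**ii) ⇒ i).** Let $x^*\in\partial f(x)$ and $f(y)<f(x)$. We must show that $\langle x^*,y-x\rangle<0$. Since $x$ is not a global minimum, $x^*\ne0$. Choose $d$ with $\langle x^*,d\rangle>0$. By radial continuity, $y'=y+sd$ satisfies $f(y')<f(x)$ for some $s>0$.

For $u$ near $x$, lower semicontinuity gives $f(y')<f(u)$. Quasiconvexity then gives $f(u+t(y'-u))\le f(u)$ for all $t\in[0,1]$. Thus
$$\langle x^*,y-x\rangle<\langle x^*,y'-x\rangle\le f^\dagger(x,y'-x)\le0.\qquad\square$$

A quasiconvex function has a convex domain, so the first implication cannot hold for any larger class of functions. The argument for the converse is the usual perturbation of $y$ (compare [1, 2]). It is included because [5] omits it.

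The simplification lies in the proof of Lemma 3.1. The statement of the lemma is a local form of the Minty-type test of Jules and Lassonde [9, Theorem 3.3], and it also follows from the mean value theorem. That route minimizes a tilted function on a compact segment, extends the tilt by the Hahn–Banach theorem, and applies Ekeland's principle to a sequence of penalized problems (see [9] for such a proof). The route of [8] builds a barrier from the Minkowski functional of a neighborhood of a segment, and applies Ekeland's principle along a minimizing sequence. The proof above needs no compactness, tilt or barrier, and it treats a single minimization problem with explicit constants.

We next isolate an observation made in the proof of [5, Proposition 3.2]. It does not require reliability.

**Proposition 3.1.** *Let $f$ be l.s.c. and pseudoconvex. If $x^*\in\partial f(x)$, $f(y)\le f(x)$ and $\langle x^*,y-x\rangle>0$, then $x$ and $y$ are both global minima of $f$.*

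*Proof.* By (P4), $f(x)$ and $f(y)$ are finite. By (1), $f\ge f(x)\ge f(y)$ on the open half-space $\{\langle x^*,\cdot-x\rangle>0\}$, which contains $y$. Hence $f(x)=f(y)$ and $y$ is a local minimum. By (P2) and (1), it is a global one. $\square$

**Corollary 3.1.** *Let $X$ be $\partial$-reliable. Let $f$ be l.s.c. and pseudoconvex, with a convex domain and $\partial f\subset\partial^\dagger f$. Then $\partial f(x)\subset N(S_f(f(x)),x)$ for all $x\in\operatorname{dom}f$. Moreover $\partial f$ is pseudomonotone: for $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$,*
$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle>0.$$

*Proof.* Let $x^*\in\partial f(x)$ and $\langle x^*,y-x\rangle>0$. If $f(y)\le f(x)$, then $y$ is a global minimum by Proposition 3.1. Since $f$ is quasiconvex by Theorem 3.1, we get $f(u+t(y-u))\le f(u)$ for all $u\in X$ and $t\in[0,1]$. This forces $f^\dagger(x,y-x)\le0$, which is impossible.

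So $f(x)<f(y)$, which proves the inclusion. By (1), it also gives $\langle y^*,x-y\rangle<0$ for every $y^*\in\partial f(y)$. $\square$

This recovers the direct implication of [5, Theorem 3.2]. We do not treat the passage from pseudomonotonicity back to pseudoconvexity, for which see [13].

## 4. Maxima on convex sets

Let $C\subset X$ be convex, and for $\bar x\in C$ write $C_{\bar x}=\{x\in C:f(x)=f(\bar x)\}$. Extending a result of Hiriart-Urruty and Ledyaev [6], Theorem 4.1 of [5] characterizes the maxima on $C$ of a radially continuous pseudoconvex function. Its proof there passes through quasiconvexity. This step can be skipped, and with it go the assumptions that $X$ is reliable and that $\partial f\subset\partial^\dagger f$.

**Theorem 4.1.** *Let $f$ be l.s.c. and pseudoconvex on a Banach space $X$, let $C\subset X$ be convex, and let $\bar x\in C$ satisfy $\inf_Cf<f(\bar x)$. We compare two properties:*

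**i)** *$\bar x$ maximizes $f$ on $C$;*

**ii)** *$\partial f(x)\subset N(C,x)$ for every $x\in C_{\bar x}$.*

*Property* **i)** *always implies* **ii)**. *The converse holds if $f$ is radially continuous and $\partial f(x)\neq\emptyset$ for every $x\in C_{\bar x}$.*

*Proof.* Assume **i)**, and let $x\in C_{\bar x}$, $x^*\in\partial f(x)$ and $y\in C$. Then $f(y)\le f(x)$, and $x$ is not a global minimum because $f(x)>\inf_Cf$. Proposition 3.1 gives $\langle x^*,y-x\rangle\le0$.

For the converse we argue as in [5]. If **i)** fails, there are $a,b\in C$ with $f(a)<f(\bar x)<f(b)$. By radial continuity, some $x\in(a,b)$ lies in $C_{\bar x}$. Take $x^*\in\partial f(x)$. By (1), $\langle x^*,a-x\rangle<0$. Hence $\langle x^*,b-x\rangle>0$, and **ii)** fails. $\square$

## 5. Two examples

**Example 5.1** (the domain in Theorem 3.1). Take any subdifferential and two distinct points $a,b\in X$. Let $f=0$ on $\{a,b\}$ and $f=+\infty$ elsewhere. This function is l.s.c. By (P4), it can have subgradients only at its global minima, so it is pseudoconvex. It is not quasiconvex.

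Thus [5, Theorem 3.1] needs the restriction on the domain that already appears in [5, Theorem 3.2]. Its proof applies (P2) and the mean value theorem at a point of a segment, and tacitly assumes that $f$ is finite there.

**Example 5.2** (radial continuity in Theorem 4.1). On $\mathbb R^2$, with the Fréchet subdifferential, consider the l.s.c. function
$$f(s,t)=\begin{cases}\arctan s&\text{if }t\le0,\\ 2+t&\text{if }t>0.\end{cases}$$
With $\alpha(s)=(1+s^2)^{-1}$, we have
$$\partial f(s,t)=\begin{cases}\{(\alpha(s),0)\}&\text{if }t<0,\\ \{\alpha(s)\}\times[0,+\infty)&\text{if }t=0,\\ \{(0,1)\}&\text{if }t>0.\end{cases}$$
Suppose that $f(s',t')<f(s,t)$. If $t>0$, then $t'<t$. If $t\le0$, then $t'\le0$ and $s'<s$. In both cases every element of $\partial f(s,t)$ is negative on $(s'-s,t'-t)$, so $f$ is pseudoconvex.

Let $C$ be the triangle with vertices $\bar x=(0,-1)$, $(-1,-1)$ and $(-1,1)$. Then $C_{\bar x}=\{\bar x\}$ and $\partial f(\bar x)=\{(1,0)\}\subset N(C,\bar x)$. Nevertheless
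$$f(-1,-1)<f(\bar x)<f(-1,1).$$
All the hypotheses of the converse in Theorem 4.1 hold except radial continuity, and $\bar x$ is not a maximum.
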